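\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\bYr{\boldsymbol{Y}^{(r)}}
\def\veps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The Markov Property in the Level]{The Markov Property in the Level:\\ from the $r$th Largest to the Brownian Sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $r$th order extremal process traces the boundary of the set where a Poisson sheet is at least $r$. Its Markov property in the rank is thus a Markov property of upper level sets in the level. We prove that the Brownian sheet, with any number of parameters, also has this property. Indeed, for each fixed $r$, its excursions away from $r$ are conditionally independent given the set where it exceeds $r$. This follows from a theorem for continuous Gaussian fields which, under two mild conditions on the Cameron--Martin space, lets us treat the random level set as if it were deterministic. We also show that L\'evy's Brownian motion on $\R^d$ is Markov in the level if and only if $d$ is odd, and that a Mat\'ern field of smoothness $\nu$ on $\R^d$, $d\ge2$, is Markov in the level if and only if $\nu+d/2$ is an integer and $\nu\le 3/2$.
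\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns random fields whose upper level sets form a Markov process when the level is used as time. The question comes from order statistics. Those of a single sample from a continuous distribution are Markov in the rank \cite{ABGZ}. Buchmann, Maller and Resnick \cite{BMR} showed that this remains so when the whole path of the $r$th largest, over all sample sizes, is taken as the state. They asked whether the continuous time extremal processes $\bYr$ are Markov in $r$ too, and they found that these have Gaussian fluctuations for large $r$. Now $\bYr$ is a level line of a Poisson sheet, and the Gaussian counterpart of that field is the Brownian sheet. So we ask: does the Markov property in $r$ persist in the Gaussian regime?

There are reasons for doubt. The values of the Brownian sheet on a smooth oblique curve do not make the two sides independent, because the two sides share a normal derivative \cite{DW}. On a level set the values are constant and say nothing about that derivative. Moreover, Dalang and Mountford \cite{DM} proved that the excursions of the sheet are \emph{not} independent given its zero set. Nevertheless the answer is yes. Everything that one excursion could tell us about another is already recorded in the geometry of the set where the sheet is positive.

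We start in Section \ref{sec:poisson} with the Poisson sheet. A short argument gives the Markov property of $\{\bYr\}$ for atomless intensities, and a covariance calculation shows that it is lost if the level lines are linearized.

Section \ref{sec:general} contains the main result, Theorem \ref{thm:main}. It applies to a continuous Gaussian field whose Cameron--Martin space contains a positive function and admits cutoffs. Suppose that almost every realization of a level set, when frozen and regarded as a deterministic set, has a sharp Markov property (Definition \ref{def:split}). Then the excursions away from that level are conditionally independent given the upper level set. The difficulty is that the level set depends strongly on the field near it. We get round this by convexity: prescribing signs restricts a Gaussian measure to a convex set, and this cannot increase variances.

In Section \ref{sec:sheet} we verify the hypotheses for the Brownian sheet with any number of parameters, at every fixed level. Thus the dependence discovered in \cite{DM} disappears once the signs are given. Section \ref{sec:other} treats the stationary stochastic heat equation, and gives necessary and sufficient conditions for L\'evy's Brownian motion and for Mat\'ern fields in dimension $d\ge2$. For the latter there is a threshold at smoothness $3/2$. Some questions we have not settled are listed in Section \ref{sec:final}.

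We end this section with earlier work and the ideas we borrow from it. For one parameter, the independence of excursions is classical \cite{Ito}. The closest work for several parameters is \cite{DM}; see the introduction of \cite{DM2} for a survey of the level sets of the sheet. Excursion decompositions are known for the planar Gaussian free field \cite{ALS} and for Brownian motion indexed by the Brownian tree \cite{AL}; in neither case is there a normal derivative to recover. Markov properties for \emph{deterministic} sets are treated in \cite{McKean,Pitt,Rozanov}, where one conditions on the germ of the field at the boundary, and in \cite{CW,DW}, where one conditions only on the boundary values. The insight that values on a rough boundary can determine the normal derivative is due to Dalang and Walsh \cite{DW}. Approximating a random set from outside, as we do in Section \ref{sec:general}, is the standard device for stopping sets and local sets \cite{Rozanov,SS}. The variance inequality we use is that of Brascamp and Lieb \cite{BL}.

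\section{The $r$th Largest as a Level Set}\label{sec:poisson}

\subsection{The Poisson Sheet}
Let $\Pi$ be an infinite atomless measure on an open interval, whose upper tail $Q(x)=\Pi(x,\infty)$ is finite on that interval. Let $(t_k,j_k)$ be the points of a Poisson random measure with mean measure $\mathrm{Leb}\times\Pi$, and let $Y^{(r)}(t)$ be the $r$th largest $j_k$ with $t_k\le t$. The points $(t_k,Q(j_k))$ form a unit rate Poisson random measure $N$ on $(0,\infty)^2$. The paths $\bYr$ and $\Gamma_r:=Q(\bYr)$ determine each other almost surely, and
\begin{equation}\label{e:level}
\{(t,q): q\ge\Gamma_r(t)\}=\{(t,q): N([0,t]\times[0,q])\ge r\}.
\end{equation}
The next result is the prototype for what follows. Its proof is a continuous time form of the recursion in \cite[Section 2]{BMR}.

\begin{Proposition}\label{prop:poisson}
For $\Pi$ as above, $\{\bYr,r\ge1\}$ is a Markov chain in $D(0,\infty)$.
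\end{Proposition}

\begin{proof}
Let $\widetilde N$ be an independent copy of $N$. Form $N^*$ from the points of $N$ in the predictable set $\{(s,q):q\le\Gamma_r(s-)\}$ and the points of $\widetilde N$ outside it. The compensator of $N^*$ is Lebesgue measure, so $N^*$ has the law of $N$ \cite[Theorem II.4.8]{JS}. It also has the same $\Gamma_1,\dots,\Gamma_r$ as $N$. A point of $N^*$ that has arrived by time $t$, and is not then among the lowest $r$, either comes from $\widetilde N$ or was displaced at a jump of $\Gamma_r$. Hence
\begin{align*}
\Gamma^*_{r+1}(t)={}&\inf\{\Gamma_r(s-): s\le t,\ \Gamma_r(s)<\Gamma_r(s-)\}\\
&\wedge\inf\{q:(s,q)\in\supp\widetilde N,\ s\le t,\ q>\Gamma_r(s-)\},
\end{align*}
which is a function of $\Gamma_r$ and $\widetilde N$ alone.
\end{proof}

\subsection{Two Gaussian Counterparts}
Let $W$ be a two-parameter Brownian sheet. By \eqref{e:level} and the central limit theorem for Poisson counts,
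$$
n^{-1/2}\bigl(nr-t\,\Gamma_{\lceil nr\rceil}(t)\bigr)\Rightarrow W(t,r/t),\qquad (n\to\infty),
$$
in the sense of finite dimensional distributions in $(r,t)$. This limit is not Markov in $r$. Indeed, put $V_r(u)=W(\sqrt r e^u,\sqrt r e^{-u})$. For $r\le s$ and $L=\frac12\log(s/r)$,
$$
\Cov(V_r(u),V_s(v))=r\bigl(1\wedge e^{L-|u-v|}\bigr).
$$
The Fourier transform $c_{r,s}$ of this function of $u-v$ is continuous, and $c_{r,s}(0)=2r(1+L)$. The Markov property would require $c_{r,s}c_{s,s'}=c_{s,s}c_{r,s'}$ for $r<s<s'$. At frequency zero, with $L'=\frac12\log(s'/s)$, this reads $(1+L)(1+L')=1+L+L'$, which is false.

The limit above replaces each level line by a deterministic hyperbola. The other possibility is to replace the Poisson sheet in \eqref{e:level} by the Gaussian field $tq+W(t,q)$, which has the same mean and covariance, and to keep the level sets as they are. We will see in Theorem \ref{thm:sheet} that the Markov property then survives.

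\section{Markov Property of Gaussian Level Sets}\label{sec:general}

\subsection{The Gaussian Setting}\label{sec:setting}
Let $T\subset\R^d$ be open and let $X$ be a Gaussian field on $T$ with continuous paths, realized on $C(T)$. Closures and boundaries are relative to $T$, and $\sigma$-fields are completed. Write $\mu(x)=EX(x)$ and $k_x=\Cov(X(x),X(\cdot))$.

The Cameron--Martin space $H$ is the separable Hilbert space of continuous functions spanned by the $k_x$, with $\langle h,k_x\rangle=h(x)$. Let $I:H\to L^2(P)$ be the linear isometry with $I(k_x)=X(x)-\mu(x)$. For $h\in H$ and bounded measurable $\Phi$, the Cameron--Martin formula \cite{Bogachev} states that
\begin{equation}\label{e:CM}
E\,\Phi(X+h)=E\bigl[\Phi(X)\exp\{I(h)-\tfrac12\|h\|^2\}\bigr].
\end{equation}
Translation of the path by $h$ adds $\langle f,h\rangle$ to $I(f)$, almost surely. From \eqref{e:CM} and Fubini's theorem we get a fact that will be used several times.

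\medskip\noindent
\emph{Shift principle.} Let $h\in H$ and let $\cN\subset C(T)$ be universally measurable. If, almost surely, $X+ah\notin\cN$ for Lebesgue almost every $a$, then $P[X\in\cN]=0$.
\medskip

For $F\subset T$ let $H(F)=\{h\in H:h=0\text{ on }F\}$, and let $\pi_F$ be the orthogonal projection onto $H(F)$. The orthogonal complement of $H(F)$ is spanned by $\{k_x,x\in F\}$, so
\begin{equation}\label{e:dist}
\|\pi_Ff\|=\inf\Bigl\{\Bigl\|f-\sum_{i\le n}c_ik_{x_i}\Bigr\|: n\ge0,\ c_i\in\R,\ x_i\in F\Bigr\}.
\end{equation}
Throughout this section we assume:
\begin{itemize}
\item[(H1)] $H$ contains a strictly positive function $h_0$.
\item[(H2)] There are compactly supported functions $\chi_n$ on $T$, tending pointwise to $1$, such that $\chi_nh\in H$ and $\sup_n\|\chi_nh\|<\infty$ for every $h\in H$.
\end{itemize}
In (H2), $\chi_nh\to h$ weakly in $H$, since it is bounded and converges pointwise.

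Put $A_r=\{x:X(x)>r\}$ and $Z_r=\{x:X(x)=r\}$. The connected components $B$ of $T\setminus Z_r$ are the \emph{bubbles}, and the functions $(X-r)\one_B$ are the \emph{excursions} away from $r$. We enumerate $D=T\cap\mathbb{Q}^d$, and list the bubbles in the order in which this enumeration first visits them.

Call $X$ \emph{Markov at level $r$} if $(A_s,s\le r)$ and $(A_s,s\ge r)$ are conditionally independent given $A_r$. Equivalently, $(X-r)^+$ and $(X-r)^-$ are conditionally independent given $A_r$. If this holds for all $r$, so that $\{A_r,r\in\R\}$ is a Markov process, we say $X$ is \emph{Markov in the level}.

Since the mean is arbitrary, we take $r=0$ in proofs and write $A$, $Z$ for $A_0$, $Z_0$. By the shift principle with $h=h_0$,
\begin{equation}\label{e:noext}
P[\min\nolimits_KX=0]=P[\max\nolimits_KX=0]=0\quad\text{for nonempty compact }K\subset T.
\end{equation}
So, almost surely, $X$ has no zero in $D$ and takes both signs near each of its zeros. Then $Z=\overline{D\cap A}\cap\overline{D\setminus A}$ and $A=T\setminus\overline{D\setminus A}$. Conditioning on $A$ therefore means conditioning on
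$$
\cS=\sigma(\sgn X(x),\,x\in D),
$$
and $Z$ and the bubbles are $\cS$-measurable.

\subsection{Conditioning on the Signs}
We need two preliminary results. The first says that the signs predict any linear functional at least as well as the values of the field would on a deterministic copy of $Z$. For a finite signed measure $\lambda$ with compact support in $T$, let $k_\lambda=\int k_x\,\lambda(dx)\in H$.

\begin{Proposition}\label{prop:var}
Let $\Var_A$ denote variance under a regular conditional distribution of $X$ given $\cS$. Almost surely, for all $\lambda$ as above,
\begin{equation}\label{e:var1}
\Var_A\Bigl(\int X\,d\lambda\Bigr)\le\|\pi_Zk_\lambda\|^2 .
\end{equation}
Also, for each $f\in H$, almost surely,
\begin{equation}\label{e:var2}
\Var(I(f)\,|\,\cS)\le\|\pi_Zf\|^2.
\end{equation}
\end{Proposition}

\begin{proof}
The Brascamp--Lieb inequality \cite[Theorem 5.1]{BL} implies that conditioning a Gaussian vector to lie in a convex set of positive probability does not increase the variance of any linear functional. Let $\cS_n$ be generated by the signs at the first $n$ points of $D$. Its atoms are given by linear inequalities. So if $\lambda$ has finite support,
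$$
\Var\Bigl(\int X\,d\lambda\,\Big|\,\cS_n\Bigr)\le\|k_\lambda\|^2.
$$
Let $n\to\infty$ and use martingale convergence. Outside one null set we obtain
\begin{equation}\label{e:var0}
\Var_A\Bigl(\int X\,d\lambda\Bigr)\le\|k_\lambda\|^2
\end{equation}
for all $\lambda$ having rational masses at finitely many points of $D$. Any other $\lambda$ is a weak limit of such measures, with supports in a fixed compact set and bounded total variations. The paths and the covariance are continuous. Writing a variance as half the mean squared difference of two independent copies, we see from Fatou's lemma that \eqref{e:var0} holds for all $\lambda$, outside the same null set.

The conditional distribution is carried by paths with the observed signs on $D$, and all such paths vanish on the observed set $Z$. Hence the left side of \eqref{e:var0} is unchanged if point masses on $Z$ are added to $\lambda$. Minimizing over these and using \eqref{e:dist} gives \eqref{e:var1}.

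For \eqref{e:var2}, choose deterministic $\lambda_n$ with $k_{\lambda_n}\to f$, and note that $E\Var(I(f-k_{\lambda_n})\,|\,\cS)\le\|f-k_{\lambda_n}\|^2\to0$.
\end{proof}

\subsection{Approximating a Bubble from Outside}\label{sec:outside}
Fix $z\in D$ and let $B$ be the bubble containing $z$. Let $O_1,O_2,\dots$ list the open balls with rational centres and radii that are relatively compact in $T$. Define
$$
F^J=T\setminus\bigcup_{j\in J}O_j,\qquad
J_n=\{j\le n:\overline{O_j}\cap\overline B=\emptyset\},\qquad F_n=F^{J_n}.
$$
Each $F_n$ is $\cS$-measurable and has finitely many possible values, and $F_n\downarrow\overline B$. For an arbitrary open set in place of $B$, the conclusion of the next lemma can fail. For bubbles it comes from the familiar fact that a monotone family has only countably many jumps.

\begin{Lemma}\label{lem:approx}
Almost surely, $\pi_{F_n}f\to\pi_Bf$ for all $f\in H$.
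\end{Lemma}

\begin{proof}
For open $G\subset T$ let $H_0(G)$ be the closure of the set of $h\in H$ whose support is compact and disjoint from $\overline G$. The spaces $H(F_n)$ increase, and their union is dense in $H_0(B)$. So we must show that $H_0(B)=H(B)$. Replacing $X$ by $-X$, it is enough to do so on $[X(z)>0]$.

For $w\in C(T)$ let $B_a$ be the component of $\{w+ah_0>0\}$ containing $z$, or the empty set if there is none. If $a<b$, then $\overline{B_a}$ is connected and $w+bh_0>0$ on it, so $\overline{B_a}\subset B_b$. If $h\in H(B_b)$, then $\chi_nh\in H_0(B_a)$. Closed subspaces are weakly closed, so by (H2),
\begin{equation}\label{e:sandwich}
H(B_b)\subset H_0(B_a)\subset H(B_a),\qquad a<b.
\end{equation}
Let $(f_j)$ be an orthonormal basis of $H$. For a closed subspace $L$ set $\tau(L)=\sum_j2^{-j}\|\mathrm{proj}_Lf_j\|^2$, which is strictly increasing in $L$. The function $a\mapsto\tau(H(B_a))$ is monotone. At each of its continuity points \eqref{e:sandwich} forces $H_0(B_a)=H(B_a)$.

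Let $\cN=\{w:\tau(H_0(B_0))<\tau(H(B_0))\}$. This set is Borel: the norms of the projections on $H_0(B_0)$ are limits along the outer approximations of $B_0$, and those on $H(B_0)$ are countable infima by \eqref{e:dist}. We have shown that, for every $w$, there are only countably many $a$ with $w+ah_0\in\cN$. The shift principle gives $P[X\in\cN]=0$.
\end{proof}

\subsection{Independence of Excursions and the Markov Property}

\begin{Definition}\label{def:split}
A closed set $F\subset T$ \emph{splits} $H$ if, for every $h\in H(F)$ and every component $G$ of $T\setminus F$, the function $h\one_G$ belongs to $H$ and is orthogonal to $H(G)$.
\end{Definition}

This is a statement about a set and a function space only. For a deterministic $F$ it is a sharp Markov property: given the values of $X$ on $F$, the field on each component is independent of the rest. It turns out to be enough that the level set has this property realization by realization.

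\begin{Theorem}\label{thm:main}
Let $X$ be a continuous Gaussian field satisfying {\rm(H1)} and {\rm(H2)}, and fix $r\in\R$. Suppose that $Z_r$ almost surely splits $H$. Then the excursions of $X$ away from $r$ are conditionally independent given $A_r$. In particular, $X$ is Markov at level $r$.
\end{Theorem}

\begin{proof}
Take $r=0$, keep the notation of Subsection \ref{sec:outside}, and write $X_B=X\one_B$. Note that $X_B$ determines $B$. We decompose $X$ into a prediction $M$ from the bubble and a residual $R$. The residual will be independent of $X_B$ given $B$, and outside $B$ the prediction will be a function of the signs.

\smallskip\noindent
\emph{Step 1: the residual.} For $x\in D$ define, on the event $[J_n=J]$,
$$
R_n(x)=I(\pi_{F^J}k_x),\qquad M_n(x)=X(x)-R_n(x)=\mu(x)+I(k_x-\pi_{F^J}k_x).
$$
Fix $J$ and $h\in H(F^J)$. Let $w$ be a path with $w(z)\ne0$ and $J_n(w)=J$. Then $h$ vanishes on the closure of $B(w)$. So $w+h$ equals $w$ on $B(w)$ and is zero on its boundary, and therefore has the same bubble and the same excursion at $z$. The same is true with $-h$ in place of $h$. Thus the event $[J_n=J]$, and $X_B$ on this event, are invariant under translation by $h$. So, almost surely, is $I(k_x-\pi_{F^J}k_x)$, because its argument is orthogonal to $h$. By \eqref{e:CM}, for bounded measurable $\Phi$,
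$$
E\bigl[\Phi(X_B,M_n)\one_{[J_n=J]}\,e^{I(h)}\bigr]
=e^{\|h\|^2/2}\,E\bigl[\Phi(X_B,M_n)\one_{[J_n=J]}\bigr].
$$
Hence, on $[J_n=J]$ and conditionally on $(X_B,M_n)$, the family $\{I(h),h\in H(F^J)\}$ is centred Gaussian with covariance $\langle\cdot,\cdot\rangle$.

This has two consequences. First, the conditional law of $R_n$ given $(X_B,M_n)$ depends only on $B$. Second, since $J_l=J_n\cap\{1,\dots,l\}$ for $l\le n$,
$$
E\,(R_n(x)-R_l(x))^2=E\,\|\pi_{F_n}k_x-\pi_{F_l}k_x\|^2 ,
$$
which tends to $0$ as $l,n\to\infty$ by bounded convergence. So $R_n(x)$ and $M_n(x)$ have limits $R(x)$ and $M(x)$ in $L^2$, and $X=M+R$ on $D$. Conditional independence given a fixed $\sigma$-field is preserved by convergence in probability, so
\begin{equation}\label{e:ci}
R\text{ and }(X_B,M)\text{ are conditionally independent given }B.
\end{equation}

\smallskip\noindent
\emph{Step 2: the prediction.} The events $[J_n=J]$ belong to $\cS$. Applying \eqref{e:var2} on each of them, and then Lemma \ref{lem:approx}, we get
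\begin{equation}\label{e:key}
\Var(M_n(x)\,|\,\cS)\le\|\pi_Z(k_x-\pi_{F_n}k_x)\|^2\to\|\pi_Z(k_x-\pi_Bk_x)\|^2.
\end{equation}
Let $h\in H(Z)$. Since $Z$ splits $H$, we have $h\one_B\perp H(B)$ and $h-h\one_B\in H(B)$. Hence $h-\pi_Bh=h\one_B$, and
$$
\langle h,k_x-\pi_Bk_x\rangle=(h-\pi_Bh)(x)=h(x)\one_B(x).
$$
So the limit in \eqref{e:key} is zero on $[x\notin B]$. The bound in \eqref{e:key} never exceeds $\|k_x\|^2$, and therefore
$$
\bigl(M_n(x)-E(M_n(x)\,|\,\cS)\bigr)\one_{[x\notin B]}\to0\quad\text{in }L^2 .
$$
It follows that $M(x)\one_{[x\notin B]}$ is $\cS$-measurable.

\smallskip\noindent
\emph{Step 3: conclusion.} Let $\cG$ be generated by $B$, $\sgn X(z)$ and the variables $M(x)\one_{[x\notin B]}$, $x\in D$. We have $\sigma(B)\subset\cG\subset\sigma(X_B,M)$, so by \eqref{e:ci}, for bounded measurable $\Phi$,
$$
E(\Phi(X_B)\,|\,\cG\vee\sigma(R))=E(\Phi(X_B)\,|\,\cG).
$$
By Step 2 and the identity $X=M+R$,
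$$
\cG\subset\cS\subset\cS\vee\sigma(X-X_B)\subset\cG\vee\sigma(R).
$$
So all four $\sigma$-fields give the same conditional law to $X_B$. Thus $X_B$ and $X-X_B$ are conditionally independent given $\cS$.

This holds for every $z\in D$, and the first point of $D$ in the $j$th bubble is $\cS$-measurable. Hence, given $\cS$, the $j$th excursion is independent of the collection of all the others, for every $j$. This is mutual conditional independence. Finally, $X^+$ and $X^-$ are built from disjoint $\cS$-measurable sets of excursions.
\end{proof}

\section{The Brownian Sheet}\label{sec:sheet}

Let $T=(0,\infty)^d$ and let $W$ be the centred continuous Gaussian field with covariance $\prod_i(s_i\wedge t_i)$. Its Cameron--Martin space consists of the functions
\begin{equation}\label{e:sheetH}
h(t)=\int_{(0,t_1]\times\dots\times(0,t_d]}f(u)\,du,\qquad \|h\|=\|f\|_{L^2(T)}<\infty.
\end{equation}
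To cut such a function along a level set we differentiate in one variable at a time, using the following fact.

\begin{Lemma}\label{lem:cut}
Let $v$ be locally absolutely continuous on $\R$, and zero on the boundary of an open set $O$. Then $v\one_O$ is locally absolutely continuous, with derivative $v'\one_O$.
\end{Lemma}

\begin{proof}
The integral $\int_a^bv'\one_O$ is the sum of the increments of $v$ over the components of $O\cap(a,b)$. The only endpoints at which $v$ can be nonzero are $a$ and $b$, when these lie in $O$. So the sum is $(v\one_O)(b)-(v\one_O)(a)$.
\end{proof}

\begin{Theorem}\label{thm:sheet}
Let $d\ge1$, $c\in\R$ and $X(t)=c\,t_1\cdots t_d+W(t)$. For each $r\in\R$, the excursions of $X$ away from $r$ are conditionally independent given $A_r$. Consequently $\{A_r,r\in\R\}$ is a Markov process.
\end{Theorem}

\begin{proof}
For (H1) take $h_0(t)=\prod_i(t_i\wedge1)$. For (H2) let $\psi\in C_c^\infty(\R)$ equal $1$ near $0$. When $d=1$, multiplication by $\psi(a\,\cdot)$ is bounded on $H$, and by scaling its norm does not depend on $a>0$. In general $H$ is a tensor product of $d$ such spaces, so we may take $\chi_n(t)=\prod_i\psi(t_i/n)(1-\psi(nt_i))$. It remains to show that $Z=Z_r$ almost surely splits $H$.

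For $s=(t_1,\dots,t_k)$ write $Z^s=\{y\in(0,\infty)^{d-k}:(s,y)\in Z\}$. When $1\le k<d$, call $y\in Z^s$ \emph{recurrent} if $(t_1,\dots,t_{k-1},t_k+\delta,y)\in Z$ for arbitrarily small $\delta>0$. We claim that, almost surely, for $1\le k<d$,
\begin{equation}\label{e:recurrent}
\text{the recurrent points are dense in $Z^s$ for almost every }s.
\end{equation}
Fix $s$ and a closed rational ball in $(0,\infty)^{d-k}$. If $Z^s$ meets the ball, let $Y$ be the lexicographically first point of the intersection. It is a function of $X(s,\cdot)$, which is independent of the later increments in the $k$th direction. So, given $X(s,\cdot)$, the process $\delta\mapsto X(t_1,\dots,t_{k-1},t_k+\delta,Y)$ is a nondegenerate Brownian motion with drift, started at $r$. It returns to $r$ at arbitrarily small times, so $Y$ is recurrent. Taking all rational balls and applying Fubini's theorem gives \eqref{e:recurrent}.

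The rest is deterministic. Assume \eqref{e:recurrent} and let $h\in H(Z)$ have density $f$ in \eqref{e:sheetH}. Let $g_k$ be obtained by integrating $f$ in its last $d-k$ variables only, so that $g_0=h$ and $g_d=f$. For almost every $s=(t_1,\dots,t_k)$ the function $g_k(s,\cdot)$ is continuous. We show by induction that, for $0\le k<d$,
\begin{equation}\label{e:vanish}
g_k(s,\cdot)=0\text{ on $Z^s$ for almost every }s.
\end{equation}
For $k=0$ this says that $h\in H(Z)$. Suppose it holds for $k-1$. For almost every $s$, the number $t_k$ is a Lebesgue point of the $L^2$-valued function $u\mapsto f(t_1,\dots,t_{k-1},u,\cdot)$. Then $\partial_kg_{k-1}(s,y)$ exists and equals $g_k(s,y)$ for \emph{every} $y$. If $y$ is recurrent, the induction hypothesis makes a sequence of the difference quotients vanish, so $g_k(s,y)=0$. Continuity and \eqref{e:recurrent} now give \eqref{e:vanish}.

Let $B$ be a bubble and $1\le k\le d$. For almost every $(t_1,\dots,t_{k-1})$ and all $t_{k+1},\dots,t_d$, the function $g_{k-1}$ is absolutely continuous in $t_k$ with derivative $g_k$. It vanishes at $t_k=0$ and, by \eqref{e:vanish}, on the boundary of $B$. By Lemma \ref{lem:cut},
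$$
(g_{k-1}\one_B)(t)=\int_0^{t_k}(g_k\one_B)(t_1,\dots,t_{k-1},u,t_{k+1},\dots,t_d)\,du .
$$
Combining these for $k=1,\dots,d$ shows that $h\one_B\in H$, with density $f\one_B$. A function in $H(B)$ vanishes on the open set $B$, so its density vanishes almost everywhere there, and it is orthogonal to $h\one_B$. Thus $Z$ splits $H$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Fields with Stationary Increments}\label{sec:other}

In this section we look at other classical Gaussian fields. There are two obstructions to the Markov property in the level. The inner product of $H$ may fail to be local, or the level sets may be too smooth.

\subsection{A Necessary Condition}

\begin{Proposition}\label{prop:local}
Let $X$ be a continuous Gaussian field satisfying {\rm(H1)}, with $C_c^\infty(T)\subset H$. Suppose that $\langle f,g\rangle\ne0$ for some $f,g\in C_c^\infty(T)$ with disjoint supports. Then $X$ is not Markov at any level.
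\end{Proposition}

\begin{proof}
Take $r=0$ and normalize so that $f(x)=g(y)=1$ for some $x,y$. Put $\xi=X(x)$, $\eta=X(y)$ and $\widetilde X=X-\xi f-\eta g$. The elements $k_u-f(u)k_x-g(u)k_y$, $u\in T$, span $\{f,g\}^\perp$. The projections of $k_x,k_y$ on the span of $f,g$ form the basis dual to $f,g$. So, given $\widetilde X$, the pair $(\xi,\eta)$ is Gaussian, and its inverse covariance is the Gram matrix of $f$ and $g$.

The event $\Omega_0=[X>0\text{ on }\supp f,\ X<0\text{ on }\supp g]$ belongs to $\cS$ and has positive probability by \eqref{e:CM}. Given $\widetilde X$, it restricts $(\xi,\eta)$ to a product of open intervals. Since $\langle f,g\rangle\ne0$, the variables $\xi$ and $\eta$ are dependent given $\widetilde X$ and $\Omega_0$.

On $\Omega_0$, however, $(\xi,\widetilde X\one_A)$ is a function of $X^+$, $(\eta,\widetilde X\one_{T\setminus A})$ is a function of $X^-$, and $A$ is a function of $\widetilde X$. If $X^+$ and $X^-$ were independent given $\cS$, then $\xi$ and $\eta$ would be independent given $\widetilde X$ and $\Omega_0$.
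\end{proof}

\subsection{Fields that are Brownian along Lines}\label{sec:lines}
Let $h$ be continuous with $\partial_i^mh\in L^2(\R^d)$. On almost every line $\Lambda$ parallel to the $i$th axis, $h$ has a locally absolutely continuous derivative of order $m-1$. Suppose that
\begin{equation}\label{e:lines}
h=\partial_ih=\dots=\partial_i^{m-1}h=0\text{ on $Z\cap\Lambda$, for almost every such }\Lambda.
\end{equation}
Then $m$ applications of Lemma \ref{lem:cut} give, for each bubble $B$,
\begin{equation}\label{e:cutm}
\partial_i^m(h\one_B)=\one_B\,\partial_i^mh\in L^2(\R^d).
\end{equation}
In each positive result below, \eqref{e:cutm} for all $i$ will imply $h\one_B\in H$, and the inner product will be a sum of integrals of products of derivatives. Orthogonality to $H(B)$ is then automatic, because $h\one_B$ vanishes off $\overline B$ and $Z$ almost surely has Lebesgue measure zero. So splitting reduces to \eqref{e:lines}.

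Suppose that the increments of $X$ along each line in the $i$th direction have a law locally absolutely continuous with respect to that of a Brownian motion. On a fixed line, an isolated zero would be a local extremum, which \eqref{e:noext} excludes, or a point of increase or decrease, of which Brownian motion has none \cite{DEK}. So almost surely $Z\cap\Lambda$ has no isolated points, for almost every $\Lambda$. Difference quotients along $Z\cap\Lambda$ then give \eqref{e:lines} for every $h$ as above that vanishes on $Z$.

\begin{Theorem}\label{thm:levy}
{\rm(a)} Let $X$ be L\'evy's Brownian motion, the centred field on $T=\R^d\setminus\{0\}$ with covariance $\frac12(|x|+|y|-|x-y|)$. If $d$ is odd, then for each $r$ the excursions away from $r$ are conditionally independent given $A_r$, and $X$ is Markov in the level. If $d$ is even, $X$ is not Markov at any level.

{\rm(b)} Let $X$ be the stationary solution of $\partial_tX=\partial_x^2X-X+\dot W$ on $\R^2$, where $\dot W$ is white noise. Then for each $r$ the excursions away from $r$ are conditionally independent given $A_r$, and $X$ is Markov in the level.
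\end{Theorem}

\begin{proof}
(a) Put $m=(d+1)/2$. By the spectral representation, $H$ consists of the real functions
$$
h(x)=\int(e^{i x\cdot\xi}-1)\,\hat h(\xi)\,d\xi,\qquad
\|h\|^2=c_d\int|\xi|^{2m}|\hat h(\xi)|^2\,d\xi<\infty,
$$
and $|h(x)|\le\|h\|\,|x|^{1/2}$. It contains $C_c^\infty(T)$ and $h_0(x)=|x|^2e^{-|x|^2}$. If $d$ is even, the kernel of $(-\Delta)^m$ off the diagonal is a nonzero multiple of $|x-y|^{-2d-1}$, and Proposition \ref{prop:local} applies.

Let $d$ be odd. A continuous $f$ lies in $H$ as soon as $|f(x)|\le C|x|^{1/2}$ and $\partial_i^mf\in L^2$ for all $i$. Indeed, the Fourier transform of $f$ away from the origin then defines an $h\in H$ such that $f-h$ is a polynomial, and the growth bound makes it zero. So \eqref{e:cutm} implies $h\one_B\in H$. The origin is harmless in \eqref{e:cutm}, since $h(0)=0$ and, for $d>1$, almost every line misses it. Along lines $X$ has Brownian increments, so $Z$ almost surely splits $H$.

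For (H2) let $\psi\in C_c^\infty(\R^d)$ equal $1$ near $0$. Multiplication by $\psi$ maps $H$ into $H$ by the criterion just given, so it is bounded by the closed graph theorem. Dilating $\psi$ does not change the norm, and we take $\chi_n(x)=\psi(x/n)(1-\psi(nx))$. Now apply Theorem \ref{thm:main}.

(b) Here $H=\{h:h,\partial_th,\partial_x^2h\in L^2(\R^2)\}$, with $\|h\|^2=\int(\partial_th-\partial_x^2h+h)^2$. Conditions (H1) and (H2) hold with $h_0=e^{-|\cdot|^2}$ and $\chi_n=\psi(\cdot/n)$. In the time direction we need \eqref{e:lines} only for $m=1$, where it is trivial. In the space direction we need it for $m=2$, and it holds because $X(t,\cdot)$ is an Ornstein--Uhlenbeck process.
\end{proof}

\subsection{Mat\'ern Fields with $\nu\le3/2$}\label{sec:rough}
Let $d\ge2$ and $\nu>0$. The Mat\'ern field is the continuous centred stationary Gaussian field on $T=\R^d$ with spectral density proportional to $(1+|\xi|^2)^{-m}$, where $m=\nu+d/2$. Its paths lie locally in every H\"older space of order less than $\nu$. The space $H$ is the Sobolev space $\HH^m(\R^d)$, and (H1) and (H2) hold as in the last proof. The field has the germ Markov property exactly when $m$ is an integer \cite{Pitt,Rozanov}. The case $d=2$, $\nu=1$ is Whittle's field \cite{Whittle}.

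For $\nu=1/2$ the field is Ornstein--Uhlenbeck along lines. For $\nu=1$ and $\nu=3/2$ we use the roughness of level curves instead. Restrict $X$ to a plane. Call a point $x$ of that plane \emph{flat} if there is a line $L$ through $x$ in the plane such that
$$
\dist(y,L)=o(|y-x|^{3/2})\quad\text{as $y\to x$ in the plane with }X(y)=X(x).
$$
Events asserting the existence of a flat point are analytic, hence universally measurable.

\begin{Lemma}\label{lem:flat}
Let $m$ be an integer and $\nu\in\{1,3/2\}$. Fix a plane and a line $\Lambda$ in it. Almost surely, no point of $Z\cap\Lambda$ is flat.
\end{Lemma}

\begin{proof}
We may replace $\Lambda$ by a compact segment. By the shift principle, with $h=1$ near the segment, it suffices to show that the values of $X$ at the flat points of $\Lambda$ almost surely form a null set. We will use the bound
\begin{equation}\label{e:lnd}
\Var\bigl(X(y)\,\big|\,X(y'),\,|y'-y|\ge\rho\bigr)\ge c\rho^{2\nu},\qquad0<\rho\le1.
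\end{equation}
It holds because the left side is at least $h(y)^2/\|h\|^2$ for any $h\in H$ supported within distance $\rho$ of $y$, and a rescaled bump has $\|h\|^2\le C\rho^{-2\nu}$.

\smallskip\noindent
\emph{Case $\nu=3/2$.} The paths are $C^1$. The values at points of $\Lambda$ where the gradient in the plane vanishes are critical values of $X|_\Lambda$, and form a null set by Sard's theorem. At any other point $x$ the level set is a $C^1$ curve. Let $\theta(x)$ be its unit tangent, obtained by rotating the normalized gradient. If $x$ is flat, then $L$ is the tangent line, and since $X$ is locally Lipschitz,
\begin{equation}\label{e:tangent}
X(x+\rho\theta(x))-X(x)=o(\rho^{3/2}),\qquad(\rho\downarrow0).
\end{equation}
For fixed $x$, both $X(x)$ and $\theta(x)$ are determined by the field within distance $\rho/2$ of $x$. By \eqref{e:lnd}, the left side of \eqref{e:tangent} has modulus at most $\veps\rho^{3/2}$ with probability at most $C\veps$. By Fatou's lemma, \eqref{e:tangent} has probability zero. So the points of $\Lambda$ satisfying \eqref{e:tangent} form a null set, and so does their image under the Lipschitz map $X$.

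\smallskip\noindent
\emph{Case $\nu=1$.} The paths are locally H\"older of order $9/10$. Let $x$ be flat. Removing the cusp $\{y:\dist(y,L)\le|y-x|^{3/2}\}$ from a small disc about $x$ leaves two connected regions, and $X-X(x)$ has a constant sign on each. A point $y$ of the cusp near $x$ lies within $3|y-x|^{3/2}$ of both regions. Since $\frac32\cdot\frac9{10}>\frac54$, one of the following holds near $x$:
\begin{itemize}
\item[(i)] $X(y)-X(x)\ge-|y-x|^{5/4}$ for all $y$;
\item[(ii)] $X(y)-X(x)\le|y-x|^{5/4}$ for all $y$;
\item[(iii)] $|X(y)-X(x)|\le|y-x|^{5/4}$ for all $y\in L$.
\end{itemize}
Consider the $x\in\Lambda$ for which (i) holds within distance $1/j$. Any two of them at distance $\veps\le1/j$ have values within $\veps^{5/4}$. Cutting $\Lambda$ into pieces of length $\veps$, we see that their values form a set of measure $O(\veps^{1/4})$, hence a null set. The same applies to (ii).

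We exclude (iii) by the grid argument of \cite{DEK}. If (iii) occurs, then for all small $\rho$ we can approximate $x$ by a point $x'$ of a planar grid of mesh $\rho^2$, and the direction of $L$ by a unit vector $\theta$ from a net of mesh $\rho$, so that
$$
|X(x'+i\rho\theta)-X(x'+(i-1)\rho\theta)|\le\rho^{6/5},\qquad i=1,\dots,26.
$$
There are $O(\rho^{-5})$ choices of $(x',\theta)$. By \eqref{e:lnd} and successive conditioning, each succeeds with probability $O(\rho^{26/5})$. The total probability tends to $0$ with $\rho$.
\end{proof}

\begin{Proposition}\label{prop:rough}
If $m$ is an integer and $\nu\le3/2$, then for each $r$ the set $Z_r$ almost surely splits $H$.
\end{Proposition}

\begin{proof}
A function in $L^2$ whose derivatives $\partial_i^m$ all lie in $L^2$ belongs to $\HH^m$. So it suffices to prove \eqref{e:lines}. For $\nu=1/2$ this was done in Subsection \ref{sec:lines}.

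Let $\nu\in\{1,3/2\}$, so that $m\ge2$. Consider planes parallel to the $i$th axis and to one other fixed axis. By Fubini's theorem, almost surely, almost every such plane has two properties. First, by Lemma \ref{lem:flat}, almost every line in it parallel to either axis contains no flat zero. Second, by \eqref{e:noext}, $X$ takes both signs in the plane near every zero. Given $h\in H(Z)$, we may also assume that its restriction to the plane lies in $\HH^m(\R^2)$. We now work in such a plane, and write $Z$ for the zero set there.

Let $v\in\HH^2(\R^2)$ vanish on $Z$, and put $G=|\nabla^2v|^2$. Almost every $t$ is a Lebesgue point of the $L^1(\R)$-valued function $t\mapsto G(\cdot,t)$. For such $t$ and \emph{every} $x=(s,t)$,
$$
\frac1\rho\int_{|y-x|<\rho}G\le\frac1\rho\int_{t-\rho}^{t+\rho}\|G(\cdot,u)-G(\cdot,t)\|_{1}\,du+2\int_{s-\rho}^{s+\rho}G(s',t)\,ds'\to0.
$$
By the Poincar\'e and Sobolev inequalities there is an affine function $p_\rho$ with
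$$
\sup_{|y-x|<\rho}|v(y)-p_\rho(y)|\le C\rho\Bigl(\int_{|y-x|<\rho}G\Bigr)^{1/2}=o(\rho^{3/2}).
$$
The gradients of $p_\rho$ and $p_{\rho/2}$ differ by $o(\rho^{1/2})$. Summing over dyadic radii shows that $v$ is differentiable at $x$, with
$$
v(y)=v(x)+\nabla v(x)\cdot(y-x)+o(|y-x|^{3/2}).
$$
If $x\in Z$ and $\nabla v(x)\ne0$, this makes $x$ flat. Hence $\nabla v=0$ at all points of $Z$ on almost every horizontal line, and likewise on almost every vertical line.

These points are dense in $Z$. For near any zero there are a disc where $X>0$ and a disc where $X<0$. They can be joined by a horizontal and a vertical segment lying on non-exceptional lines, and this path contains a zero.

The planar derivatives of $h$ of order $l\le m-2$ are continuous and lie in $\HH^2(\R^2)$. Suppose those of order $l$ vanish on $Z$, as they do for $l=0$. Then those of order $l+1$ vanish on $Z$ along almost every line parallel to an axis. If $l+1\le m-2$, they vanish on all of $Z$ by density and continuity. Induction on $l$ gives \eqref{e:lines}.
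\end{proof}

\subsection{Mat\'ern Fields with $\nu>3/2$}
When the level surfaces are smoother, the normal derivative of order $m-1$ can be changed without changing the signs. Both sides of the surface see that derivative, and this makes them dependent.

\begin{Proposition}\label{prop:smooth}
If $m$ is an integer and $\nu>3/2$, then $X$ is not Markov at any level.
\end{Proposition}

\begin{proof}
Here $\nu\ge2$ and $m\ge3$, and the paths are locally $C^{1,3/4}$. Subtract the level from $X$. Write $x=(x',t)$ with $t=x_d$, and let $K=[-1,1]^d$.

\smallskip\noindent
\emph{Step 1: a perturbation.} Choose the following smooth compactly supported functions:
\begin{itemize}
\item $\phi$ on $\R^d$, with $0\le\phi\le1$ and $\phi=1$ on $K$;
\item $\psi$ on $\R^d$, supported in $\{y_d<0\}$, with $\int\psi=1$ and $\int y\psi(y)\,dy=0$;
\item $\chi$ on $\R$, supported in $[-2,2]$, with $\chi=1$ on $[-1,1]$.
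\end{itemize}
Put $X_j(x)=\int X(x+2^{-j}y)\psi(y)\,dy$ and $G_j(v)=v^{m-1}\chi(2^jv)$. For a deterministic $j_0$ to be chosen, define
\begin{align}
U&=\phi\sum_{j\ge j_0}(G_j-G_{j+1})(X_{j+1})\label{e:U1}\\
&=\phi\,G_{j_0}(X_{j_0})+\sum_{j\ge j_0}U_j,\qquad U_j=\phi\,\bigl(G_j(X_{j+1})-G_j(X_j)\bigr).\nonumber
\end{align}
The two forms agree by summation by parts, since $\sup|G_j|$ decays geometrically.

With $\rho=2^{-j}$, Taylor's formula gives the following bounds on $\supp\phi$, where the constants are random but do not depend on $j$:
\begin{gather*}
X_j-X=O(\rho^{7/4}),\qquad\nabla^lX_j=O(\rho^{1-l})\quad(l\ge1),\\
\nabla^l(X_{j+1}-X_j)=O(\rho^{7/4-l})\quad(l\ge0).
\end{gather*}
Also $G_j^{(l)}=O(\rho^{m-1-l})$. From
$$
U_j=\phi\,(X_{j+1}-X_j)\int_0^1G_j'\bigl(X_j+a(X_{j+1}-X_j)\bigr)\,da
$$
we find that all derivatives of $U_j$ up to order $m$ are $O(\rho^{-1/4})$. For large $j$, $U_j$ vanishes outside $\{x\in\supp\phi:|X(x)|\le3\rho\}$. The volume $v_j$ of this set has $Ev_j\le C2^{-j}$, so $\sum_j2^{j/4}v_j^{1/2}<\infty$ almost surely. Hence $\sum_j\|U_j\|<\infty$, and $U\in H$ almost surely.

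\smallskip\noindent
\emph{Step 2: absolute continuity.} Let $\mathcal L=(\partial_t+(1-\Delta_{x'})^{1/2})^m$. Up to constants we may realize $X$ as $\mathcal L^{-1}\dot W$, with $\dot W$ white noise. The operator $\mathcal L^{-1}$ is convolution with an $L^2$ kernel supported in $\{t\ge0\}$. So $X$ is adapted to the filtration of $\dot W$ in the variable $t$. By the choice of $\psi$, so are $U$ and $\mathcal LU$. Moreover $\mathcal LU\in L^2(\R^d)$ almost surely, and it vanishes outside a bounded range of $t$.

Let $V_n$ be $\mathcal LU$, set to zero from the time at which its accumulated squared $L^2$ norm reaches $n$. By Girsanov's theorem \cite[Theorem 10.14]{DZ}, $\dot W+V_n$ is white noise under an equivalent probability. Since $P[V_n=\mathcal LU]\to1$,
\begin{equation}\label{e:ac}
\text{the law of $X+U$ is absolutely continuous with respect to that of }X.
\end{equation}

\smallskip\noindent
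\emph{Step 3: the signs are unchanged.} Let $\Omega_1$ be the event that $|X_j-X|\le2^{-j-2}$ on $\supp\phi$ for all $j\ge j_0$. Its probability tends to $1$ as $j_0\to\infty$. On $\Omega_1$ the $j$th term of \eqref{e:U1} vanishes unless $2^{-j-2}\le|X|\le2^{-j+2}$. So at most five terms are present at any point. As $m\ge3$, we get $|U|\le C2^{-j_0}|X|$ with $C$ deterministic. Thus, for large $j_0$, $X+U$ and $X$ have the same signs on $\Omega_1$. Replacing $X_{j+1}$ by $X$ in \eqref{e:U1} makes the sum telescope, which shows that on $\Omega_1$
\begin{equation}\label{e:Uapprox}
U=X^{m-1}+O(|X|^{m-1/4})\quad\text{uniformly on $K$, as }|X|\to0.
\end{equation}

\smallskip\noindent
\emph{Step 4: a contradiction.} Let $\Omega_2\in\cS$ be the event that $\sgn X(x',t)=\sgn(t-g(x'))$ on $K$ for a continuous function $g$ with $|g|<1/2$. Let $\Omega_3\subset\Omega_2$ be the event that, in addition, $\partial_tX>0$ on $K$. By \eqref{e:CM}, $P(\Omega_3)>0$. Fix $j_0$ so large that Step 3 applies and $P(\Omega_1\cap\Omega_3)>0$.

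Write $\Delta_\veps w(x',t)=w(x',t+\veps)-w(x',t)$. On $\Omega_2$, for small $\veps\ne0$, define the $\cS$-measurable functional
$$
\ell_\veps(w)=\veps^{1-m}\int_{[-1,1]^{d-1}}(\Delta_\veps^{m-1}w)(x',g(x'))\,dx' .
$$
For $h\in H$, the quotient $\veps^{1-m}\Delta_\veps^{m-1}h$ is an average of $\partial_t^{m-1}h$ over a segment of length $(m-1)|\veps|$. So for $\veps>0$, with $C$ deterministic,
$$
|\ell_\veps(h)-\ell_{-\veps}(h)|\le\int_{[-1,1]^{d-1}}\int_{|t-g(x')|\le m\veps}|\partial_t^mh|\,dt\,dx'\le C\veps^{1/2}\|h\|.
$$
By \eqref{e:var1}, $\Var_A(\ell_\veps(X)-\ell_{-\veps}(X))\le C^2\veps$ on $\Omega_2$.

Suppose $X$ is Markov at level $0$. Given $\cS$, the variable $\ell_\veps(X)$ is a function of $X^+$ and $\ell_{-\veps}(X)$ is a function of $X^-$. Their conditional variances therefore add, and $\Var_A\ell_\veps(X)\le C^2\veps$. So there are measurable functions $c_\veps$ of the signs such that
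$$
\Psi_\veps(X):=\one_{\Omega_2}\,(\ell_\veps(X)-c_\veps)\to0\quad\text{in probability},\qquad(\veps\downarrow0).
$$
By \eqref{e:ac}, also $\Psi_\veps(X+U)\to0$ in probability. But on $\Omega_1\cap\Omega_3$ the two fields have the same signs, and by \eqref{e:Uapprox},
\begin{align*}
\Psi_\veps(X+U)-\Psi_\veps(X)&=\ell_\veps(U)\\
&\to(m-1)!\int_{[-1,1]^{d-1}}\bigl(\partial_tX(x',g(x'))\bigr)^{m-1}dx'>0 .
\end{align*}
This is a contradiction.
\end{proof}

Putting the pieces together gives a complete answer for the Mat\'ern family.

\begin{Theorem}\label{thm:matern}
Let $X$ be the Mat\'ern field of smoothness $\nu>0$ on $\R^d$, $d\ge2$. Suppose that $\nu+d/2$ is an integer and $\nu\le3/2$; that is, $d$ is even and $\nu=1$, or $d$ is odd and $\nu\in\{1/2,3/2\}$. Then for each $r$ the excursions away from $r$ are conditionally independent given $A_r$, and $X$ is Markov in the level. In all other cases $X$ is not Markov at any level.
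\end{Theorem}

\begin{proof}
The first assertion follows from Proposition \ref{prop:rough} and Theorem \ref{thm:main}. If $m$ is an integer and $\nu>3/2$, use Proposition \ref{prop:smooth}. If $m$ is not an integer, then $(1+|\xi|^2)^m$ is not a polynomial, so its inverse Fourier transform is not supported at the origin. Hence there are test functions with disjoint supports and nonzero inner product in $H$, and Proposition \ref{prop:local} applies.
\end{proof}

\section{Final thoughts}\label{sec:final}

For the Poisson sheet, the proof of Proposition \ref{prop:poisson} gives the transition from one rank to the next explicitly. We have no such description for the Brownian sheet, nor of the conditional law of a single excursion. Does that law depend on $A_r$ only through the bubble concerned and its sign? Our results are for each fixed level, and we have not shown that $\{A_r\}$ is strong Markov. We also do not know whether the splitting condition in Theorem \ref{thm:main} is necessary in general, although it is for L\'evy's Brownian motion and the Mat\'ern fields. Finally, the Poisson and Brownian sheets are both L\'evy sheets, and the two proofs have little in common. It would be good to know which other L\'evy sheets are Markov in the level.

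\end{document}
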